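\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\def\thetabf{\boldsymbol\theta}
\def\cbf{{\bf c}}
\def\ebf{{\bf e}}
\def\gbf{{\bf g}}
\def\hbf{{\bf h}}
\def\nbf{{\bf n}}
\def\wbf{{\bf w}}
\def\xbf{{\bf x}}
\def\ybf{{\bf y}}
\def\dl{\text{dl}}
\def\ul{\text{ul}}
\def\mae{\mathbb{E}}
\def\nn{\nonumber}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{\huge A Short Proof of the Downlink-Uplink Loss Bound for Wireless Multi-Antenna Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bound of Zhang, Dong, Liang, Afana, and Ahmed on the expected global loss of federated learning (FL) with noisy downlink and uplink beamforming. We give a short proof under the same assumptions, for the same learning rates, and with the same constants. The proof bounds the whole contribution of a device at once, using the length of its local training path and completing one square. It needs no drift lemma, and the norm of the global gradient never appears. It also shows that the per-round growth factors in the bound can be replaced by one.
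\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{McMahan}, devices train a shared model by alternating local stochastic gradient descent (SGD) with averaging at a server. When the server is a base station (BS) and the models are sent by analog transmission, receiver noise perturbs both the starting point of local training and the final average. A bound on the resulting training loss then provides an objective for communication design.

Such bounds were obtained for a noisy downlink in \cite{Amiri}, and for noise in both directions in \cite{Wei,Guo}. For a multi-antenna BS, Zhang \emph{et al.} \cite[Prop.~1]{Zhang} bounded the expected loss after $T$ rounds in terms of the downlink and uplink beamformers. Their argument estimates the linear and quadratic terms of a smoothness expansion in two separate lemmas. For the proofs, which are omitted, they point to the techniques of \cite{Guo}. There, the local model change is bounded by the drift of the local iterates, and the drift is bounded by the norm of the global gradient \cite[Lemmas~2 and~3]{Guo}. That norm must finally be converted into an optimality gap. The extended version \cite{ZhangExt} of \cite{Zhang} includes proofs, but it additionally assumes uniform bounds on the global gradient and the local model changes. A drift lemma also remains a step in recent analyses of error-free FL, e.g., \cite[Lemma~6]{Wang}.

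In this paper, we prove \cite[Prop.~1]{Zhang} without this chain of estimates. We start from the same smoothness expansion, but keep the linear and quadratic terms of each device together. The linear term supplies negative squares of the \emph{local} gradients, which absorb everything caused by the movement of the local model, except for the sampling variance. This kind of absorption is known: the closest precedent we are aware of is due to Zhou and Cong \cite{Zhou}, who used it for a common loss function and error-free links. Our observation is that gradient divergence and downlink noise enter the contribution of a device through a single vector, which the same negative squares can handle. Completing one square then leaves no gradient term to estimate.

\section{System Model}
We use the model of \cite{Zhang}, written in real coordinates.

\subsection{FL System}
There are $K$ devices. Device $k$ has $S_k$ training samples and a local loss function $F_k:\mathbb{R}^D\to\mathbb{R}$. With $S=\sum_k S_k$, the global loss is
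\begin{align*}
F(\thetabf)=\sum_{k=1}^K\frac{S_k}{S}F_k(\thetabf).
\end{align*}
We denote its minimizer by $\thetabf^\star$ and its minimum by $F^\star$. Training runs over rounds $t=0,\ldots,T-1$, and $\thetabf_t$ is the global model at the beginning of round $t$.

\subsection{Wireless Communication Model}
In round $t$, the channel between the $N$-antenna BS and device $k$ is $\hbf_{k,t}\in\mathbb{C}^N$. The BS uses a multicast beamformer $\wbf^\dl_t$ and a unit-norm receive beamformer $\wbf^\ul_t$, and device $k$ uses a power scaling factor $p_{k,t}\ge0$. A model occupies $D/2$ complex symbols. The noise variance per symbol is $\sigma_{\text d}^2$ at a device and $\sigma_{\text u}^2$ at each BS antenna.

As in the bound of \cite{Zhang}, the channels, beamformers, and power factors are treated as given, and the denominators they form below are nonzero. Power budgets restrict their choice but do not enter the bound. Expectations are over $\thetabf_0$, the mini-batches, and the receiver noise. Each noise vector has zero mean and is independent of the other noise vectors and of everything generated before it.

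\section{Downlink-Uplink Transmissions for FL}\label{sec:round}

\subsection{Downlink Broadcast}
After rescaling its received signal, device $k$ holds $\thetabf^0_{k,t}=\thetabf_t+\nbf^\dl_{k,t}$, where
\begin{align}
\nu^\dl_{k,t}\triangleq\mae\|\nbf^\dl_{k,t}\|^2=\frac{D\sigma_{\text d}^2}{2|\hbf_{k,t}^H\wbf^\dl_t|^2}. \label{eq:nudl}
\end{align}

\subsection{Local Model Update}
The device takes $J$ SGD steps with learning rate $\eta_t>0$ and mini-batches $\mathcal{B}^\tau_{k,t}$, $\tau=0,\ldots,J-1$:
\begin{align*}
\thetabf^{\tau+1}_{k,t}=\thetabf^\tau_{k,t}-\eta_t\nabla F_k(\thetabf^\tau_{k,t};\mathcal{B}^\tau_{k,t}).
\end{align*}
Its local model change is $\Delta\thetabf_{k,t}\triangleq\thetabf^J_{k,t}-\thetabf^0_{k,t}$.

\subsection{Uplink Aggregation}
The local models $\thetabf^J_{k,t}$ add up over the air with phase-aligned gains $\alpha_{k,t}=\sqrt{p_{k,t}}\,|\hbf_{k,t}^H\wbf^\ul_t|$, and the BS divides by the total gain. The weights $\rho_{k,t}\triangleq\alpha_{k,t}/\sum_j\alpha_{j,t}$ are nonnegative and sum to one. Hence
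\begin{align}
\thetabf_{t+1}=\thetabf_t+\sum_k\rho_{k,t}\Delta\thetabf_{k,t}+\sum_k\rho_{k,t}\nbf^\dl_{k,t}+\nbf^\ul_t, \label{eq:update}
\end{align}
where the rescaled uplink noise satisfies
\begin{align}
\nu^\ul_t\triangleq\mae\|\nbf^\ul_t\|^2=\frac{D\sigma_{\text u}^2}{2(\sum_k\alpha_{k,t})^2}. \label{eq:nuul}
\end{align}

\section{Convergence Analysis on Global Training Loss}
We work under the three assumptions of \cite{Zhang}.

\begin{assumption}\label{as:smooth}
Each $F_k$ is differentiable, $L$-smooth, and $\lambda$-strongly convex, with $\lambda>0$. That is, for all $\xbf,\ybf\in\mathbb{R}^D$,
\begin{align*}
\tfrac{\lambda}{2}\|\ybf\|^2\le F_k(\xbf+\ybf)-F_k(\xbf)-\ybf^T\nabla F_k(\xbf)\le\tfrac{L}{2}\|\ybf\|^2.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:sgd}
For all $k,\tau,t$, the conditional mean of $\nabla F_k(\thetabf^\tau_{k,t};\mathcal{B}^\tau_{k,t})$ given the past is $\nabla F_k(\thetabf^\tau_{k,t})$, and
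\begin{align*}
\mae\|\nabla F_k(\thetabf^\tau_{k,t};\mathcal{B}^\tau_{k,t})-\nabla F_k(\thetabf^\tau_{k,t})\|^2\le\mu.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:div}
For all $t$ and all weights $\phi_k\ge0$ that sum to one,\footnote{The quantifier on the weights is implicit in \cite{Zhang}. A single choice of weights cannot be meant, since the bound would then fail. Take $K=J=2$, $S_1=S_2$, $\phi_k=\rho_{k,0}=\frac12$, exact gradients, and no noise. Let $F_1(\thetabf)=\frac L2\|\thetabf\|^2+\cbf^T\thetabf$ and $F_2(\thetabf)=\frac\lambda2\|\thetabf\|^2-\cbf^T\thetabf$, with $\lambda<L$ and $\cbf\ne{\bf0}$, and start at $\thetabf_0=\thetabf^\star={\bf0}$. Then $\delta=\mu=0$ would be allowed and the bound would be zero, whereas $\thetabf_1=\frac12\eta_0^2(L-\lambda)\cbf\ne\thetabf^\star$.}
\begin{align*}
\mae\Big\|\nabla F(\thetabf_t)-\sum_k\phi_k\nabla F_k(\thetabf_t)\Big\|^2\le\delta.
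\end{align*}
In particular, $\mae\|\nabla F(\thetabf_t)-\nabla F_k(\thetabf_t)\|^2\le\delta$ for each $k$.
\end{assumption}

We use one textbook fact \cite[Th.~2.1.5]{Nesterov}: a differentiable convex function that obeys the upper bound in Assumption~\ref{as:smooth} has an $L$-Lipschitz gradient. Thus,
\begin{align}
\|\nabla F_k(\xbf)-\nabla F_k(\ybf)\|\le L\|\xbf-\ybf\|. \label{eq:lip}
\end{align}
We may assume that $\Gamma\triangleq\mae[F(\thetabf_0)]-F^\star$ is finite, since otherwise the bound to be proved is trivial. Then $\thetabf_0$ has a finite second moment by strong convexity. By \eqref{eq:lip} and Assumption~\ref{as:sgd}, so do all later iterates and gradients.

We first expand the loss over one round. In \eqref{eq:update}, the independence of the noise, the inequality $\|\xbf+\ybf\|^2\le2\|\xbf\|^2+2\|\ybf\|^2$, and the convexity of $\|\cdot\|^2$ give
\begin{align*}
\mae\|\thetabf_{t+1}-\thetabf_t\|^2&\le2\sum_k\rho_{k,t}\,\mae\|\Delta\thetabf_{k,t}\|^2\\
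&\quad+2\sum_k\rho_{k,t}^2\nu^\dl_{k,t}+\nu^\ul_t.
\end{align*}
The noise terms in \eqref{eq:update} have zero mean given $\thetabf_t$, and $F$ is $L$-smooth. Therefore,
\begin{align}
&\mae[F(\thetabf_{t+1})-F(\thetabf_t)]\nn\\
&\quad\le\sum_k\rho_{k,t}A_{k,t}+L\sum_k\rho_{k,t}^2\nu^\dl_{k,t}+\frac L2\nu^\ul_t, \label{eq:round}
\end{align}
where the contribution of device $k$ is
\begin{align*}
A_{k,t}\triangleq\mae\big[\nabla F(\thetabf_t)^T\Delta\thetabf_{k,t}+L\|\Delta\thetabf_{k,t}\|^2\big].
\end{align*}
The next lemma is all that we need about local training.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:smooth}--\ref{as:div}, if $b\triangleq\frac32\eta_tJL<1$, then
\begin{align*}
A_{k,t}\le\eta_tJ\bigg(\frac{\delta+L^2\nu^\dl_{k,t}}{2(1-b)}+b\mu\bigg).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\gbf_\tau$ and $\hat\gbf_\tau$ be the exact and mini-batch gradients of $F_k$ at $\thetabf^\tau_{k,t}$, for $0\le\tau<J$. Define the initial gradient error and the length of the local path by
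\begin{align*}
\ebf\triangleq\gbf_0-\nabla F(\thetabf_t),\qquad \ell\triangleq\eta_t\sum_\tau\|\hat\gbf_\tau\|.
\end{align*}
The vector $\Delta\thetabf_{k,t}=-\eta_t\sum_\tau\hat\gbf_\tau$ has norm at most $\ell$. Also, by \eqref{eq:lip},
\begin{align*}
\eta_t\sum_\tau(\gbf_\tau-\gbf_0)^T\hat\gbf_\tau\le L\eta_t^2\sum_{s<\tau}\|\hat\gbf_s\|\|\hat\gbf_\tau\|\le\frac L2\ell^2.
\end{align*}
Writing $-\nabla F(\thetabf_t)=(\ebf-\gbf_\tau)+(\gbf_\tau-\gbf_0)$, we obtain
\begin{align*}
A_{k,t}&\le\mae\Big[\eta_t\sum_\tau(\ebf-\gbf_\tau)^T\hat\gbf_\tau+\frac{3L}{2}\ell^2\Big]\\
&\stackrel{(a)}{\le}\eta_t\sum_\tau\mae\big[(\ebf-\gbf_\tau)^T\hat\gbf_\tau+b\|\hat\gbf_\tau\|^2\big]\\
&\stackrel{(b)}{\le}\eta_t\sum_\tau\mae\big[\ebf^T\gbf_\tau-(1-b)\|\gbf_\tau\|^2+b\mu\big]\\
&\stackrel{(c)}{\le}\eta_tJ\bigg(\frac{\mae\|\ebf\|^2}{4(1-b)}+b\mu\bigg).
\end{align*}
Step $(a)$ is the Cauchy--Schwarz inequality $\ell^2\le\eta_t^2J\sum_\tau\|\hat\gbf_\tau\|^2$. Step $(b)$ is Assumption~\ref{as:sgd}, since $\ebf$ and $\gbf_\tau$ are determined before $\mathcal{B}^\tau_{k,t}$ is drawn. Step $(c)$ completes the square in $\gbf_\tau$. Finally, adding and subtracting $\nabla F_k(\thetabf_t)$ in $\ebf$ gives $\mae\|\ebf\|^2\le2L^2\nu^\dl_{k,t}+2\delta$, by \eqref{eq:lip} and Assumption~\ref{as:div}.
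\end{IEEEproof}

Lemma~\ref{lem:local} and \eqref{eq:round} already bound the increase of the loss in one round by an explicit constant. It remains to compare this constant with those of \cite{Zhang}. With $Q_t\triangleq1-4\eta_t^2J^2L^2$, they are
\begin{align*}
G_t&\triangleq1+\frac{1-Q_t}{4\eta_tJ\lambda Q_t}\big(5(1-Q_t)+4\sqrt{1-Q_t}-1\big),\\
C_t&\triangleq\bar C_t+\frac{1-Q_t}{2L^2Q_t}\Big(\Big(1-Q_t+\frac{Q_t}{J}\Big)\mu+4\delta\Big),\\
\bar C_t&\triangleq\frac{\eta_tJ}{2}\Big(\frac{\delta+\mu}{Q_t}+\frac{\delta-\mu}{2}\Big),\\
H_t&\triangleq L\,\frac{1-Q_t+\sqrt{1-Q_t}}{Q_t}\sum_k\rho_{k,t}\nu^\dl_{k,t}\\
&\qquad+L\sum_k\rho_{k,t}^2\nu^\dl_{k,t}+\frac L2\nu^\ul_t.
\end{align*}
By \eqref{eq:nudl} and \eqref{eq:nuul}, $H_t$ is exactly the beamforming objective $H(\wbf^\dl_t,\wbf^\ul_t,{\bf p}_t)$ of \cite[Eq.~(23)]{Zhang}.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:smooth}--\ref{as:div} hold, and let $\frac1{10L}\le\eta_tJ<\frac1{2L}$ in every round. Then the iterates of Section~\ref{sec:round} satisfy
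\begin{align}
&\mae[F(\thetabf_T)]-F^\star\le\Gamma+\sum_{t=0}^{T-1}(\bar C_t+H_t) \label{eq:strong}\\
&\qquad\le\Gamma\prod_{t=0}^{T-1}G_t+\sum_{t=0}^{T-1}(C_t+H_t)\prod_{s=t+1}^{T-1}G_s, \label{eq:main}
\end{align}
where an empty product equals one.
\end{proposition}
\begin{IEEEproof}
The constants are compared in Appendix~\ref{app}.
\end{IEEEproof}

The bound \eqref{eq:main} is \cite[Prop.~1]{Zhang}, where the weighted sum of the $C_t$'s is denoted by $\Lambda$. The sharper bound \eqref{eq:strong} depends on the beamformers through the same $H_t$, so it leads to the same per-round design problem. Both bounds limit the accumulation of error, and neither asserts that the initial gap $\Gamma$ shrinks.

\begin{remark}
The lower limit on $\eta_tJ$ is needed only to pass from \eqref{eq:strong} to \eqref{eq:main}. Convexity is needed only for \eqref{eq:lip} and for finite second moments. Thus, for $0<\eta_tJ<\frac1{2L}$, \eqref{eq:strong} also holds for nonconvex losses with $L$-Lipschitz gradients, provided that $F^\star=\inf F$ and $\mae\|\thetabf_0\|^2$ are finite.
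\end{remark}

\begin{remark}
We have stated $C_t$ as printed in \cite{Zhang}. Combining Lemma~2 and Eq.~(21) of that paper would instead multiply the term $C_t-\bar C_t$ by $L/2$. This nonnegative term is absent from \eqref{eq:strong}, so both versions follow.
\end{remark}

\section{Conclusion}
We have derived the downlink-uplink loss bound of \cite{Zhang} from one smoothness expansion and one inequality per device. Treating the linear and quadratic terms together removes the drift estimate and the conversion of a gradient norm into an optimality gap. The per-round errors then simply add up, which gives a stronger bound with the same beamforming objective.

\appendices
\section{Proof of Proposition~\ref{prop:main}}\label{app}
Fix $t$ and let $x=2\eta_tJL\in[\frac15,1)$, so that $Q_t=1-x^2$ and $b=\frac34x<1$. Lemma~\ref{lem:local} and the definition of $\bar C_t$ read
\begin{align*}
A_{k,t}&\le\eta_tJ\Big(\frac{2}{4-3x}\,\delta+\frac{3x}{4}\,\mu\Big)+\frac{Lx}{4-3x}\,\nu^\dl_{k,t},\\
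\bar C_t&=\eta_tJ\Big(\frac{3-x^2}{4Q_t}\,\delta+\frac{1+x^2}{4Q_t}\,\mu\Big).
\end{align*}
Let $P\triangleq1-3x+x^2+3x^3$. Since $P=(1+x)(1-2x)^2+x^2(1-x)\ge0$, the three coefficients satisfy
\begin{align*}
\frac{3-x^2}{4Q_t}-\frac{2}{4-3x}&=\frac{P+3(1-x)^2}{4Q_t(4-3x)}\ge0,\\
\frac{1+x^2}{4Q_t}-\frac{3x}{4}&=\frac{P}{4Q_t}\ge0,\\
\frac{x}{4-3x}\le\frac{x}{1-x}&=\frac{1-Q_t+\sqrt{1-Q_t}}{Q_t}.
\end{align*}
Hence \eqref{eq:round} gives $\mae[F(\thetabf_{t+1})-F(\thetabf_t)]\le\bar C_t+H_t$, which telescopes to \eqref{eq:strong}. Finally, $G_t\ge1$ because $5x^2+4x-1=(5x-1)(x+1)\ge0$. Together with $\Gamma\ge0$, $H_t\ge0$, and $C_t\ge\bar C_t\ge0$, this yields \eqref{eq:main}.\hfill$\blacksquare$

\end{document}
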